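# Isospectral sums of polynomial matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hamiltonians made of a deterministic term and finitely many independent random terms, each drawn from a hermitean one-matrix model with a confining polynomial potential. We assume that the deterministic term is bounded and has a singular limiting spectral measure, for example finitely many levels. We then determine exactly when two such Hamiltonians have the same density of eigenvalues at large $N$. Beyond shifts, reordering and the merging of Gaussian terms there is just one ambiguity: one-cut models fall into one-parameter families, and members of a family can exchange part of their squared widths. With a single random term, the density therefore determines both the deterministic spectrum and the potential, up to a shift. Among sums of noncritical one-cut models, it also determines the smoothed two-point correlation function.

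&nbsp;

In 1972 Pastur [1] found the density of eigenvalues of a fixed matrix perturbed by a Gaussian random matrix. In 1995 Zee [2] replaced the Gaussian by a general distribution

$$P(\varphi)=Z^{-1}e^{-N\,\mathrm{tr}\,V(\varphi)} \tag{1}$$

of $N\times N$ hermitean matrices. He derived Voiculescu's law of addition [3] from planar diagrams and combined it with the solution of (1) by Brézin, Itzykson, Parisi and Zuber [4]. This gives a procedure for computing the density of

$$H=H_0+\varphi_1+\dots+\varphi_n , \tag{2}$$

where $H_0$ is deterministic and the $\varphi_j$ are independent, with polynomial potentials $V_j$.

Can the procedure be run backwards? Given only the density of $H$, we would like to know how many random terms there were, what their potentials were, and what the spectrum of $H_0$ was.

Much is known about this inverse problem when the law of the noise is given [5,6]. For unknown noise, Hayase [7] proved identifiability in compound Wishart and Gaussian signal-plus-noise models. Ying [8] gave numerical methods for atomic spectra with Gaussian noise of unknown strength, and for summands taken from a known one-parameter family. For unrestricted summands there is no uniqueness: even the semicircle law splits into factors that are not semicircles [9], and free convolution has a complicated arithmetic [10]. Rao and Edelman [11] computed sums of polynomial models by algebraic elimination, but to our knowledge it has not been asked which of these sums coincide.

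In this paper we answer that question for any $n$, any degrees and any number of cuts, critical potentials included, provided that the spectral measure of $H_0$ is singular. Coincidences do occur. For example, the two pairs of potentials

$$\Big(\frac{x^4}{4}-x^2,\ \ \frac{x^4}{500}+\frac{x^2}{25}\Big)\qquad\text{and}\qquad\Big(\frac{x^4}{108},\ \ \frac{x^4}{108}\Big) \tag{3}$$

give exactly the same limiting density for $\varphi_1+\varphi_2$. We identify the mechanism behind (3) and prove that it is the only nontrivial one.

Part of our method comes from the arithmetic of polynomials. Fried [12], in his work on Davenport's problem, combined the monodromy at infinity with complex conjugation and with the fact that $-1$ is not a multiplier of a nontrivial cyclic difference set. Lemma 3 below adapts that idea. The monodromy at infinity was also used by Pakovich and Muzychuk [13] to study linear relations among the branches of an inverse polynomial.

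We begin with the definitions. A *potential* is a real polynomial $V$ of even degree $d+1\ge2$ with positive leading coefficient, taken up to an additive constant. Note that $d$ is odd. Let $\mu_V$ be the limiting eigenvalue distribution of (1). We always translate $V$ so that $\mu_V$ has mean zero, absorbing the shift in $H_0$. We assume that $\|H_0\|$ stays bounded and that the eigenvalue distribution of $H_0$ tends to a measure $\nu$.

A compactly supported probability measure $\mu$ has the Green's function $G(z)=\int d\mu(x)/(z-x)$. Its inverse near $z=\infty$ is the Blue's function $B(g)=1/g+R(g)$ of [2]. Here $R$ is a convergent real power series which determines $\mu$, and $R(0)$ is the mean. The law of addition [3,14] states that

$$R_H=R_\nu+R_1+\dots+R_n . \tag{4}$$

We need the following standard facts about $\mu_V$ [4,15,16]. Its support consists of $q$ disjoint intervals, the cuts, and

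$$G(z)=\tfrac12\big[V'(z)-M(z)\sqrt{\sigma(z)}\big]. \tag{5}$$

Here $M$ is a nonzero real polynomial, and $\sigma$ is the monic polynomial with simple zeros at the $2q$ endpoints. For a suitable constant $\ell$, the effective potential

$$U(x)=V(x)-2\int\log|x-x'|\,d\mu_V(x')-\ell \tag{6}$$

vanishes on the support and is nonnegative elsewhere. Conversely, a compactly supported probability measure with bounded density and these two properties is $\mu_V$.

Let $C$ be the compact Riemann surface $y^2=\sigma(z)$, of genus $q-1$. On it consider $g=\frac12(V'-My)$, which equals $G$ on the first sheet and $V'-G$ on the second. There are two points above $z=\infty$. At the point $o$ on the first sheet, $g\sim1/z$. At the point $e$ on the second sheet, $g\sim tz^d$ with $t>0$, and this is the only pole of $g$. Expanding at $o$ in powers of $g$ identifies the real function field $\mathbb R(z,y)=\mathbb R(z,g)$ with

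$$K=\mathbb R(g,B)\subset\mathbb R((g)),$$

an extension of $\mathbb R(g)$ of degree $d$.

If there is one cut, $[m-2\sqrt a,\,m+2\sqrt a]$, we use the usual Zhukovsky parametrization (see for example [17]):

$$z=\frac1u+m+au,\qquad g=p(u)=u+p_2u^2+\dots+p_du^d . \tag{7}$$

The first sheet is $|u|<a^{-1/2}$, and $g$ is a real polynomial in $u$ because its only pole is at $u=\infty$. The sheets are exchanged by $u\mapsto1/(au)$, so

$$V'(z)=p(u)+p\big(1/(au)\big). \tag{8}$$

The mean is $m+p_2$, whence $m=-p_2$. We call $p$ the *shape* of $V$ and $a$ its *spread*. Together they determine $V$. The Gaussian potentials are those of shape $p(u)=u$. If $u(g)$ is the inverse of $p$ near $0$, then $K=\mathbb R(u(g))$ and

$$R(g)=\Big[\frac1{u(g)}-\frac1g-p_2\Big]+a\,u(g). \tag{9}$$

The bracket depends only on the shape, and it vanishes for a Gaussian. At fixed shape, then, $R$ is an affine function of the spread.

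**Theorem.** *Let $H$ and $\tilde H$ be of the form (2), with any numbers $n,\tilde n\ge0$ of random terms. Suppose that $\nu$ and $\tilde\nu$ are singular with respect to Lebesgue measure. Then $H$ and $\tilde H$ have the same limiting eigenvalue distribution if and only if the following all hold.*

*(a) $\nu=\tilde\nu$.*

*(b) Each potential with more than one cut occurs equally often in $H$ and in $\tilde H$.*

*(c) Each non-Gaussian shape occurs equally often in $H$ and in $\tilde H$.*

*(d) For each shape, Gaussian or not, the spreads of the terms of that shape have the same sum in $H$ and in $\tilde H$.*

The case $H_0=0$ is included. Sufficiency is immediate from (4) and (9). Before proving necessity, we show that the freedom left by (d) is present for every shape.

We shall twice use the following integration by parts. If $f\ge0$, if $\theta$ is positive and decreasing, and if $f\theta\to0$ at $x_0$, then

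$$\int_{x_0}^x f'\theta=f(x)\theta(x)-\int_{x_0}^x f\theta'\ \ge0 . \tag{10}$$

**Lemma 1.** *If there is a potential of shape $p$ and spread $a$, then there is one of shape $p$ and spread $b$ for every $b>a$.*

*Proof.* Put $r_a=a^{-1/2}$ and $r_b=b^{-1/2}$, and let $z_a,z_b$ be the corresponding maps (7). For $|u|<r_a$ we have $p(u)=G(z_a(u))$. Hence $\operatorname{Im}p>0$ in the upper half of this disc, and $p$ increases on $(-r_a,r_a)$.

Define $G_b(z_b(u))=p(u)$ for $|u|<r_b$. This function is bounded and holomorphic off $[m-2\sqrt b,m+2\sqrt b]$, exchanges the two half-planes, and behaves as $1/z$ at infinity. It is therefore the Green's function of a probability measure with bounded density on that interval. Define $V_b$ by (8) with $b$ in place of $a$. The right side is a real polynomial in $z_b$ with leading coefficient $p_d/b^d>0$. Also $V_b'=2\operatorname{Re}G_b$ on the interval, so we may take $U_b=0$ there.

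It remains to check that $U_b\ge0$ elsewhere. To the right of the interval, at $x=z_b(v)$ with $v>r_b$,

$$U_b(x)=\int_{r_b}^v\big[p(w)-p(1/(bw))\big](b-w^{-2})\,dw .$$

The integrand is positive for $r_b<w\le r_a$. For $w>r_a$ it exceeds

$$\big[p(w)-p(1/(aw))\big](b-w^{-2})=f'(w)\theta(w),$$

where $f(w)=U_a(z_a(w))\ge0$ and $\theta(w)=1+(b-a)/(a-w^{-2})$. The function $\theta$ is positive and decreasing. It has a simple pole at $r_a$, where $f$ vanishes to at least third order. Thus (10) gives $U_b(x)>0$. Reflection $x\to-x$ gives the same on the left. ∎

The proof of necessity occupies three lemmas and a proposition. The first lemma shows that the pair $(C,g)$ determines which of the zeros of $g$ is the physical point $o$.

**Lemma 2.** *Suppose that the fields $K,\tilde K$ of two potentials are isomorphic over $\mathbb R(g)$. Then $K=\tilde K$ inside $\mathbb R((g))$. Moreover, either both potentials have one cut and the same shape, or they have several cuts and are equal.*

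*Proof.* The isomorphism gives a biholomorphic map $\Phi:C\to\tilde C$ which commutes with complex conjugation and satisfies $\tilde g\circ\Phi=g$. Hence $q=\tilde q$ and $\Phi(e)=\tilde e$. We claim that $\Phi(o)=\tilde o$.

If $q\ge3$, the genus is at least two and the hyperelliptic involution is unique. It exchanges $e$ and $o$, which proves the claim.

If $q\le2$, let $\Lambda$ be the circle of real points of $C$ through $e$, with $e$ removed. Since $d$ is odd, we can orient the line $\Lambda$ so that $g\to\pm\infty$ at its positive and negative ends. Let $\eta=dz/y$ if $q=2$, and $\eta=du$ if $q=1$. Up to a constant factor, the first is the only holomorphic differential on $C$, and the second is the only differential whose sole singularity is a double pole at $e$. Neither has a zero or a pole on $\Lambda$. So $\Phi$ preserves $\Lambda$, its orientation, and the length element $|\eta|$ up to a positive factor. It therefore suffices to show that $o$ is the unique global minimum of the oriented integral

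$$F(\xi)=\int_o^\xi g\,|\eta|,\qquad \xi\in\Lambda .$$

Let $x_+$ be the rightmost endpoint of the support. Leaving $o$ in the positive direction, we first run along the first sheet from $z=+\infty$ down to $x_+$. There $g=G>0$. We then run along the second sheet from $x_+$ to $+\infty$. There $g=V'-G=U'+G>U'$, and $|\eta|=\theta(x)\,dx$ with

$$\theta=\frac1{\sqrt{\sigma(x)}}\quad(q=2),\qquad \theta=\frac1{2a}\Big(1+\frac{x-m}{\sqrt{(x-m)^2-4a}}\Big)\quad(q=1).$$

Both weights are positive, decreasing, and $O((x-x_+)^{-1/2})$ near $x_+$. Also $U\ge0$, and $U=O((x-x_+)^{3/2})$ by (5). By (10), $F>0$ on the positive side of $o$. By reflection it is positive on the negative side too. The claim follows.

The isomorphism thus preserves Laurent expansions at $o$, so $K=\tilde K$. If $q=1$, the coordinates $u$ and $\tilde u\circ\Phi$ have the same zero and the same pole, and both are asymptotic to $g$ at $o$. They are equal, so $p=\tilde p$. If $q\ge2$, the function $\tilde z\circ\Phi-z$ vanishes at $o$ and has at most one simple pole, at $e$. In positive genus it must be zero. Then $B=\tilde B$, so the measures agree, and $V'=\tilde V'$ by (6). ∎

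The next lemma uses the fact that $d$ is odd.

**Lemma 3.** *Let $d$ be odd and $\zeta=e^{2\pi i/d}$. Let a group $\Gamma$ act on $\mathbb Z/d$ in two ways. Suppose that it contains elements $c$ and $\tau$ which act as $k\mapsto k+1$ and $k\mapsto-k$ in both. Let $\Gamma_0$ be the stabilizer of $0$ in the first action, and let $D$ be an orbit of $\Gamma_0$ in the second. If $\sum_{k\in D}\zeta^k\ne0$, the two actions coincide.*

*Proof.* Let $\Gamma$ act on pairs $(l,k)$, by the first action on $l$ and the second on $k$. The orbit containing $\{0\}\times D$ contains no other pair with $l=0$, and it is invariant under $c$. Hence it is $\{(l,k):k-l\in D\}$. Its incidence matrix is $Q=\sum_{k\in D}T^k$, where $T$ is the cyclic shift. Since $\tau\in\Gamma_0$, we have $D=-D$, so $Q$ is symmetric.

Let $P,\tilde P$ be the permutation matrices of an element of $\Gamma$ in the two actions. Invariance of the orbit says $PQ\tilde P^{-1}=Q$, and transposing gives $\tilde PQP^{-1}=Q$. Therefore $P$ commutes with $Q^2$. Choose $r\ge1$ with $2^r\equiv1 \pmod d$. Then

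$$Q^{2^r}\equiv\sum_{k\in D}T^{2^rk}=Q\pmod 2 ,$$

so $PQ\equiv QP \pmod 2$. Both matrices have entries $0$ and $1$, so they are equal. Hence $QP=Q\tilde P$.

If two columns of $Q$ were equal, we would have $D+h=D$ for some $h\ne0$, forcing $\sum_D\zeta^k=0$. So the columns are distinct, and $P=\tilde P$. ∎

To apply this, we expand at $g=\infty$. Let $\mathcal P$ be the algebraically closed field of Puiseux series in $1/g$ with complex coefficients. It has two automorphisms fixing $\mathbb R(g)$: the monodromy $c$, which multiplies $g^{-r}$ by $e^{2\pi ir}$, and the conjugation $\tau$ of the coefficients. At $e$, the variable $s=g^{-1/d}$ is a real local coordinate, and

$$z=\beta(s)=t^{-1/d}s^{-1}+\cdots$$

has real coefficients. The conjugates of $B$ over $\mathbb R(g)$ are thus the $d$ distinct series $\beta_k=\beta(\zeta^ks)$, and

$$c\beta_k=\beta_{k+1},\qquad\tau\beta_k=\beta_{-k}. \tag{11}$$

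Call an algebraic function *unramified at infinity* if all its branches at $g=\infty$ contain only integer powers of $g$. For an algebraic element of $\mathbb R((g))$ the minimal polynomial over $\mathbb C(g)$ is real, so these branches are exactly its conjugates over $\mathbb R(g)$.

**Proposition.** *Let $V_1,\dots,V_n$ be potentials and $\lambda_1,\dots,\lambda_n$ real numbers. Suppose that $A=\sum\lambda_jR_j$ is unramified at infinity. Then $\sum\lambda_j=0$ over the occurrences of each potential with several cuts, and $\sum\lambda_j=\sum\lambda_ja_j=0$ over the terms of each non-Gaussian shape.*

*Proof.* By Lemma 2, the classes in the statement are the classes of non-Gaussian terms with equal fields $K_j$. Let $K=K_1$ have the largest degree $d$. We may assume $d>1$.

Choose a finite Galois extension $L$ of $\mathbb R(g)$ containing all the $K_j$, with group $\Gamma$. Embed $L$ in $\mathcal P$ so that $B_1$ becomes $\beta_{1,0}$. On $K$ this embedding is expansion at $e$. The automorphisms $c$ and $\tau$ restrict to elements of $\Gamma$. Let $E$ denote the average over $\Gamma_0=\mathrm{Gal}(L/K)$, the stabilizer of $\beta_{1,0}$. Since $\sum\lambda_jB_j$ differs from $A$ by a multiple of $1/g$, the series $\sum\lambda_jEB_j$ contains only integer powers.

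We claim that if $K_j\ne K$, then $EB_j$ contains neither $g^{1/d}$ nor $g^{-1/d}$. Indeed, $EB_j$ is the mean of the $\beta_{j,k}$ over an orbit $D\subset\mathbb Z/d_j$ of $\Gamma_0$. If $d_j<d$, the exponents $\pm1/d$ are not multiples of $1/d_j$ and cannot occur. If $d_j=d$, the two coefficients are multiples of $\sum_D\zeta^k$ and of its complex conjugate. Suppose this sum were nonzero. By (11) and Lemma 3, $\beta_{1,0}$ and $\beta_{j,0}$ would have the same stabilizer and so generate the same field. Then $K_j$ would be isomorphic to $K$ over $\mathbb R(g)$, and equal to it by Lemma 2. This proves the claim.

If $K_j=K$, then $EB_j=B_j$. It follows that the expansion at $e$ of

$$f=\sum_{K_j=K}\lambda_jB_j$$

contains neither $g^{1/d}$ nor $g^{-1/d}$. Let all sums now run over this class. With several cuts, $f=(\sum\lambda_j)z$ and $z\sim(g/t)^{1/d}$, so $\sum\lambda_j=0$. With one cut,

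$$f=\Big(\sum\lambda_j\Big)\Big(\frac1u-p_2\Big)+\Big(\sum\lambda_ja_j\Big)u,\qquad u\sim(g/p_d)^{1/d}.$$

The coefficient of $g^{1/d}$ gives $\sum\lambda_ja_j=0$, and that of $g^{-1/d}$ then gives $\sum\lambda_j=0$.

In either case the class contributes zero to $A$. We delete it and repeat the argument. ∎

We still have to deal with $H_0$, whose Blue's function need not be algebraic. Recall Fatou's theorem: if $\nu$ is singular, then $G_\nu(x+i0)$ exists, and is finite and real, for almost every $x$. The argument below is of a kind familiar from the theory of inner functions.

**Lemma 4.** *Let $\nu,\tilde\nu$ be compactly supported singular probability measures, and suppose that $A=R_{\tilde\nu}-R_\nu$ is algebraic. Then $A$ is unramified at infinity. If $A=\alpha g$ with $\alpha$ real, then $\alpha=0$.*

*Proof.* Let $Y$ be the compact Riemann surface of the field $\mathbb C(g,A)$. The given germ of $A$ defines a point of $Y$ above $g=0$, at which $g$ is a local coordinate. Let $\Omega$ be the component of $\{\operatorname{Im}g<0\}$ adjoining that point. It is a finite branched cover of the lower half-plane, with piecewise analytic boundary.

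Continue the function $A(G_\nu(\omega))$ from large $\omega$ throughout the upper half-plane $\mathbb C_+$. More precisely, let $X$ be the normalization of the irreducible component of

$$\{(\omega,\xi)\in\mathbb C_+\times\Omega:\ G_\nu(\omega)=g(\xi)\}$$

which contains this initial branch. Then $X$ is connected, and $\omega:X\to\mathbb C_+$ is a finite branched cover. The function $\tilde\omega=\omega+A(\xi)$ is meromorphic on $X$. On the initial branch it equals $B_{\tilde\nu}(g)$, so it is nonconstant, lies in $\mathbb C_+$, and satisfies $G_{\tilde\nu}(\tilde\omega)=g$.

This identity persists on the component $X_0$ of $\{\tilde\omega\in\mathbb C_+\}$ containing the initial branch. Suppose $X_0\ne X$. By the local form of a nonconstant meromorphic function, the boundary of $X_0$ in $X$ contains an arc on which $\tilde\omega$ is real, finite and locally invertible. But $\operatorname{Im}g<0$ everywhere on $X$. So $G_{\tilde\nu}$ has nonreal boundary values on an interval, contradicting the singularity of $\tilde\nu$. Hence $X_0=X$, that is,

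$$\operatorname{Im}A(\xi)>-\operatorname{Im}\omega\quad\text{on }X. \tag{12}$$

We next show that $\operatorname{Im}A\ge0$ on $\partial\Omega$, wherever $A$ is finite. Otherwise there is a compact arc $J\subset\partial\Omega$ on which $A$ is finite and $\operatorname{Im}A<0$. Solving the Dirichlet problem, we find a positive harmonic function $h$ on $\Omega$ which is continuous on $\overline\Omega$ and vanishes on $\partial\Omega\setminus J$. Let $\hat h(\omega)$ be the sum of $h(\xi)$ over the points of $X$ above $\omega$, counted with multiplicity. This is a bounded positive harmonic function on $\mathbb C_+$.

For almost every $x$, the value $G_\nu(x+i\varepsilon)$ has a real limit as $\varepsilon\downarrow0$. All limit points of the corresponding $\xi$ then lie on $\partial\Omega$, and by (12) none lies in $J$. So $\hat h$ has boundary value zero almost everywhere. A bounded harmonic function is the Poisson integral of its boundary values, so $\hat h=0$, a contradiction.

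Interchanging $\nu$ and $\tilde\nu$ changes the sign of $A$ and leaves $\Omega$ unchanged. Thus $A$ is real on $\partial\Omega$, apart from its poles.

Since the germ of $A$ is real, $Y$ has an antiholomorphic involution $\kappa$ which conjugates both $g$ and $A$. The pair $(g,A)$ separates all but finitely many points of $Y$, so $\kappa$ fixes $\partial\Omega$ pointwise. The closed set $\overline\Omega\cup\kappa\overline\Omega$ is then open away from the finitely many ramification points of $g$, and so it is all of $Y$. Every point with real $g$ therefore lies on $\partial\Omega$. In other words, all branches of $A$ are real for real $g$.

Let $\sum b_lg^{-l/r}$ be a branch at infinity. Its reality for large $|g|$ at $\arg g=0$ and at $\arg g=\pi$ makes both $b_l$ and $b_le^{-i\pi l/r}$ real. Hence $b_l=0$ unless $r$ divides $l$. This is the first assertion.

Finally, suppose that $A=\alpha g$ with $\alpha\neq0$. By symmetry we may take $\alpha>0$. Then (12) gives $0<-\operatorname{Im}G_\nu(x+i\varepsilon)<\varepsilon/\alpha$ for all $x$ and all $\varepsilon>0$. Stieltjes inversion gives $\nu=0$, which is absurd. ∎

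*Proof of the Theorem.* If the two limiting distributions agree, then by (4)

$$R_{\tilde\nu}-R_\nu=\sum_jR_j-\sum_j\tilde R_j .$$

The right side is algebraic, so it is unramified at infinity by Lemma 4. The Proposition, with $\lambda_j=\pm1$, gives (b), (c), and (d) for the non-Gaussian shapes. By (9) the right side now reduces to $\alpha g$, where $\alpha$ is the difference of the total Gaussian spreads. Lemma 4 gives $\alpha=0$. This completes (d) and shows that $R_\nu=R_{\tilde\nu}$, which is (a). ∎

We turn to examples, starting with $H=H_0+\varphi$. With only one random term there is nothing to exchange. Among Hamiltonians with singular $\nu$, the density therefore determines both $\nu$ and $V$, up to the shift that we fixed at the outset. Neither the number of levels of $H_0$ nor the degree of $V$ need be known, and the disorder may be strong enough to close every gap.

Next, suppose that a sum $\varphi_1+\dots+\varphi_n$ with $n\ge2$ has the density of a single polynomial model. If that model were not Gaussian, (b) and (c) would leave exactly one non-Gaussian term in the sum, and (d) would leave no Gaussian term. So the model is Gaussian, and then so is every $\varphi_j$. Addition thus always leads out of the class (1) unless all the terms are Gaussian. In particular Cramér's theorem, which fails for general free convolution [9], holds within this class.

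The simplest exchange occurs for the shape $p(u)=u+u^3$, where (8) and (9) give

$$V_a(x)=\frac{a-3}{2a^2}\,x^2+\frac{x^4}{4a^3},\qquad R_a(g)=(a+1)g-(a+2)g^3+(3a+7)g^5-\cdots. \tag{13}$$

At $a=1$ this is the critical double well. Its density is $x^2\sqrt{4-x^2}/2\pi$, and $U'=x^2\sqrt{x^2-4}>0$ for $x>2$. By Lemma 1 every $a\ge1$ is allowed. The coincidence (3) is the statement $1+5=3+3$.

The exchange is invisible in the smoothed correlation function as well. Let

$$W(z,w)=\lim_{N\to\infty}\Big\langle\operatorname{tr}\frac1{z-H}\ \operatorname{tr}\frac1{w-H}\Big\rangle_c ,$$

with the limit taken term by term in $1/z$ and $1/w$. Call a potential *noncritical* if $M$ has no zero on the support and $U>0$ off it. The potentials (13) with $a>1$ are of this kind.

**Corollary.** *In the setting of the Theorem, suppose that all potentials in $H$ and $\tilde H$ are one-cut and noncritical. If $H$ and $\tilde H$ have the same limiting density, they have the same $W$.*

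*Proof.* For a single noncritical one-cut model, the cumulants of three or more traces tend to zero [16,18]. The function $W$ has the universal form [19,20,16]

$$\Big[W(z,w)+\frac1{(z-w)^2}\Big]dz\,dw=\frac{du\,dv}{(u-v)^2},$$

where $u,v$ correspond to $z,w$ by (7). For any ensemble, put $g=G(z)$ and $h=G(w)$, and define $\mathcal R$ by

$$\Big[W(z,w)+\frac1{(z-w)^2}\Big]dz\,dw=\Big[\mathcal R(g,h)+\frac1{(g-h)^2}\Big]dg\,dh .$$

Theorems 2.8 and 2.11 of [21] state that $\mathcal R$ is additive for two independent ensembles, one of them unitarily invariant, provided that their moments and trace covariances converge and their higher trace cumulants tend to zero. The sum again has these properties, so we can add the $\varphi_j$ one at a time.

For $H_0$ we have $W=0$, so its $\mathcal R$ depends only on $\nu$. For a random term,

$$\mathcal R(g,h)=\frac{u'(g)u'(h)}{(u(g)-u(h))^2}-\frac1{(g-h)^2}.$$

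This depends only on the shape and vanishes for a Gaussian. By (a) and (c), $H$ and $\tilde H$ have the same $\mathcal R$. They have the same $G$, and hence the same $W$. ∎

Two hypotheses of the Theorem deserve comment. Some condition on $\nu$ is unavoidable, since a deterministic matrix with $\nu=\mu_V$ has the same density as a random term with potential $V$.

It also matters that $\mu_V$ is the true equilibrium, with $U\ge0$, and not merely a saddle point. Take the Chebyshev polynomial defined by $T_5(\sin\psi)=\sin5\psi$. Its zeros $r=0,\pm\sin(2\pi/5)$ give three different polynomials $p(u)=T_5(r+u/T_5'(r))$. The identity

$$\sin(\psi+2\pi/5)+\sin(\psi-2\pi/5)=2\cos(2\pi/5)\sin\psi$$

shows that their inverses satisfy $u_++u_-=2u_0$. For large $a$, each of them gives through (7) and (8) a positive density on whose support $U$ is constant. If all such solutions were admitted, spread could pass between different shapes and (d) would fail. Lemma 2 is where stability rules this out.

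To sum up, when the deterministic spectrum is singular, the density of (2) determines that spectrum, the number of non-Gaussian terms, every potential with several cuts, and every shape. It loses only the way in which the total spread of a shape is divided among its terms. For noncritical one-cut models the two-point function does not restore this information. We leave open how many of the higher correlation functions are needed to do so.
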